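# Exact Failure Exponents of Threshold Selection for Two-Iteration Bit Flipping on Random Regular MDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decoding failure rate (DFR) of a parallel bit flipping decoder depends on its thresholds, and current selection criteria rest on heuristic models. We solve the selection problem for two iterations, to exponential order and with no independence assumption. The DFR is averaged over Gallager's ensemble of $(v,w)$-regular codes and over errors of weight $t$. We work in the asymptotic regime where $v,w=\Theta(t)$ and the redundancy, about $4vt/\ln v$, is tuned so that the DFR is $e^{-\Theta(t)}$. We determine the best exponent for static thresholds, for thresholds computed from the syndromes, and for thresholds computed from the whole decoder state. The three exponents are distinct. The second is attained by a first threshold affine in the syndrome weight, and the third by greedily minimizing the next syndrome weight. In the same regime, three greedy iterations fail with probability $e^{-\Theta(t\ln t)}$, and match the maximum likelihood exponent in an explicit parameter range. Thresholds that never go below $v/2$ leave a DFR of at least $e^{-O(t)}$, whatever the number of iterations.

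## I. Introduction

A binary $(v,w)$-regular code is specified by an $r\times n$ parity-check matrix $H$ with $v$ ones in each column and $w$ in each row. Gallager's parallel bit flipping decoder [1] receives the syndrome $s=He^{\mathsf T}$ of an error $e$ of weight $t$, and starts from the estimate $\bar e=0$. Each iteration has three steps.

1. For every column $j$, compute the counter $\mathtt{upc}_j$, the number of unsatisfied checks containing $j$.
2. Choose a threshold $\mathtt{th}\in\{0,\dots,v+1\}$.
3. Flip every $\bar e_j$ with $\mathtt{upc}_j\ge\mathtt{th}$, and update the syndrome.

The positions where $\bar e$ and $e$ differ are the *discrepancies*, and decoding fails if any remains at the end. In cryptosystems based on moderate density parity-check (MDPC) codes [2], [3], the quantities $v$, $w$, $t$ and $-\ln\mathtt{DFR}$ must all be proportional to the security parameter. Such failure rates cannot be simulated.

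Thresholds depending on the syndrome weight were developed by Chaulet [4] and are used in BIKE [3]. Our starting point is the work of Annechini, Barenghi and Pelosi [5], which extends [6]. They ask for a closed form for the DFR when thresholds depend on the whole state of the decoder. They then optimize two thresholds numerically, as functions of syndrome statistics, in a model that treats flipping decisions as independent. This leaves open what the best rule is, and whether the rest of the state helps.

Other DFR analyses of several iterations also rely on modeling assumptions. They include Tillich's two-iteration bound [7], the Markov model of [8], the three-iteration estimate of [9] and the analysis of BF-Max [10]. The unconditional bounds in [7] and [11] concern one iteration. We know of no matching converse that covers a class of adaptive rules.

**Contributions.** All results are asymptotic averages over Gallager's ensemble, in the regime (1) below. There $v/t\to\rho$, and a constant $a>1$ measures the separation between the counters of erroneous and error-free positions.

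Theorem 1 gives the optimal two-iteration exponent for static rules, syndrome rules and state rules. Up to factors $e^{o(t)}$, the last two optima are
$$
\binom{c_1t+v/2}{v/2}^{-1}\qquad\text{and}\qquad\binom{c_2t+v}{v}^{-1},
$$
where $c_1<c_2$ are elementary functions of $a$. An affine first threshold, followed by majority voting, is optimal among all functions of the syndromes. A greedy rule is optimal among all functions of the state. For $a\ge2$ it multiplies the exponent of the best syndrome rule by a factor between $16/9$ and $2$.

Theorem 2 shows that three greedy iterations have a superexponentially small DFR. They attain the exponent of maximum likelihood decoding when $c_2\ge\rho$. It also shows that a superexponential DFR requires thresholds below the majority value.

Using the syndrome weight, or a related objective, to guide flips is an old idea [12], [13]. The constant $c_1$ comes from the usual balance between misses and false alarms in sparse support recovery [14], and $c_2$ has the form of the reliability function of orthogonal signals [15]. Our task is to control the dependence between iterations and to prove converses against arbitrary rules in each class.

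## II. Preliminaries

**Ensemble.** Let $r=vq$ and $n=wq$. The matrix $H$ consists of $v$ independent *bands*. Each band has $q$ rows of $w$ *slots*, and the $n$ columns are assigned to its slots by a uniform bijection [1], [7]. The support $J$ of $e$ is a uniform $t$-set. We call its members *errors* and the other columns *error-free*. We write $\mathtt{DFR}^{(i)}$ for the probability, over $H$ and $J$, that $\bar e\ne e$ after $i$ iterations. Except in Theorem 2(b), all estimates hold for each fixed $J$.

**Regime.** Put $\ell=\ln(n/t)$ and $\delta=(1-2t/n)^w$. We let $t\to\infty$ with
$$
2t<n\le t^2,\quad v<w=O(v),\quad \frac vt\to\rho\in(0,\infty),\quad a_t:=\delta\sqrt{\frac{2v}{\ell}}\to a\in(1,\infty).\tag{1}
$$
Let $\lambda=t/q=wt/n$. Since $\delta=\Omega(v^{-1/2})$, we have $\lambda=O(\ln t)$. Hence $\ell\sim\ln t\sim\ln v\sim\ln q$ and $\delta\sim e^{-2\lambda}$, so that
$$
r=\frac{4vt}{\ln v-\ln\ln v+\ln(2/a^2)+o(1)},\qquad q\ell\sim4t,\qquad \delta^2=\Theta(1/q).\tag{2}
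$$
Below, $\varepsilon$ and $K$ are constants, sent to $0$ and $\infty$ after $t\to\infty$. Error terms are uniform in the sets, rules and bounded real parameters involved.

**Rules.** Every rule may use the code parameters, $t$ and the iteration number.

- A *static rule* uses nothing else.
- A *syndrome rule* may also use all syndromes computed so far. The rules optimized in [5] are of this kind.
- A *state rule* may also use all counters computed so far, and the $v+2$ candidate syndromes that the possible thresholds would produce.

The *greedy rule* considers the thresholds that flip at most $2t$ positions. It picks one that minimizes the weight of the next syndrome, the largest in case of ties. This is a state rule. After a bucket sort of the counters, it costs $O(n+tv)$ operations, against $O(nv)$ for computing the counters.

**Scores.** Let $y$ be the initial syndrome weight and $\Delta=\sqrt{v\ell/2}$. Using the counters of the first iteration, define
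$$
u_j=\frac{\mathtt{upc}_j-y/q}{\Delta},\qquad \eta=\frac{v(1-\delta)/2-y/q}{\Delta}.
$$
We call $u_j$ the *score* of $j$, and write $\bar u_S$ for the average score of a set $S$. The scores sum to zero, and $\mathtt{upc}_j-v/2=\Delta(u_j-\eta-a_t/2)$. The *level* of a first threshold is $\theta=(\mathtt{th}-y/q)/\Delta$. The flipped columns are those with $u_j\ge\theta$.

**Misleading checks.** For a set $D$ of columns, let $W(D)$ be the weight of its syndrome. In a given band, let $Z_j(D)=1$ if the row of $j$ contains an odd number of members of $D\setminus\{j\}$, and $Z_j(D)=0$ otherwise. Let $X_j=X_j(D)$ be the sum of $Z_j(D)$ over the bands. If $D$ is the discrepancy set, the counter of $j$ is $v-X_j$ for $j\in D$ and $X_j$ otherwise.

A wrong decision on $j$ under the majority threshold $\lfloor v/2\rfloor+1$ therefore implies $X_j\ge v/2$. Some threshold flips exactly $D$ if and only if
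$$
X_j+X_{j'}<v\quad\text{for all } j\in D,\ j'\notin D.\tag{3}
$$
We put $p(x)=(1-e^{-2x})/2$ and $G(x)=4p(x)(1-p(x))=1-e^{-4x}$.

**Tools.** For $m\le t$, the bound $\binom Nm\le(eN/m)^m$ gives
$$
\binom tm\le e^{o(t+m\ell)},\qquad\binom nm\le e^{m\ell+o(t+m\ell)}.\tag{4}
$$

Split the columns into a bounded number of types. In the *independent model*, each slot receives a type independently, with probabilities proportional to the sizes of the types. A band has exactly the right type counts with probability $n^{-O(1)}$, and conditioning on this gives the true law. Passing to the true law thus multiplies a probability by at most $n^{O(1)}$ per band, or $e^{O(t\ell)}$ in total.

Let $Y_i$ be independent, with $|Y_i|\le N_i$, where each $N_i$ is binomial with mean at most $1$. Put $\mu=\sum\mathbb EN_i$. Since $\mathbb Ee^{zY_i}\le\exp(z\mathbb EY_i+O(z^2\mathbb EN_i))$ for $|z|\le1$,
$$
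\Pr\Big(\big|\textstyle\sum(Y_i-\mathbb EY_i)\big|\ge d\mu\Big)\le2e^{-\Omega(d^2\mu)}\qquad(0<d\le1).\tag{5}
$$

We use the following case of the Gärtner–Ellis theorem [16, Thm. 2.3.6]. Suppose that $L\to\infty$ and $\ln\mathbb Ee^{2\gamma LY}=L(\gamma^2+o(1))$ for every real $\gamma$. Then $\Pr(Y\in I)=\exp(-L(\inf_{z\in I}z^2+o(1)))$ for every open interval $I$.

## III. Distribution of the Syndrome Weights and of the Counters

The four lemmas of this section are proved in Appendices A–C. The first says that the syndrome weight and the average scores of two sets behave, to exponential order, as independent Gaussians.

**Lemma 1.** *Let $M\subseteq J$ and $F\subseteq J^c$ have sizes $m_1,m_0\in\{0\}\cup[\varepsilon q,(1-\varepsilon)t]$, and let $\gamma,\gamma_1,\gamma_0$ be bounded. Then*
$$
2\ell\Big(\gamma q\eta+\gamma_1\sum_{j\in M}u_j+\gamma_0\sum_{j\in F}u_j\Big)
$$
*is the sum over the bands of a one-band statistic $f$, and*
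$$
\ln\mathbb Ee^f=\frac\ell v\big[q\gamma^2+m_1(2a_t\gamma_1+\gamma_1^2)+m_0\gamma_0^2\big]+o(1).
$$

The next lemma lets us multiply a bound for the first iteration by a bound for a later one.

**Lemma 2.** *Let $M\subseteq J$ and $F\subseteq J^c$ have sizes $m_1,m_0\le(1-\varepsilon)t$, and let $\gamma,\gamma_1,\gamma_0$ be bounded. Let $\mathcal B$ be the event*
$$
\gamma(\eta-\gamma)\ge0,\qquad\gamma_1(\bar u_M-a-\gamma_1)\ge0,\qquad\gamma_0(\bar u_F-\gamma_0)\ge0,
$$
*where conditions on empty sets are dropped. Then*
$$
\Pr(\mathcal B)\le B:=\exp\big(-\ell[q\gamma^2+m_1\gamma_1^2+m_0\gamma_0^2]+o(t+m_1\ell)\big).
$$
*Moreover, fix any set $D$, any column $j$ and any $j'\notin D\cup\{j\}$.*

*(a) If $|D|\le xq$ with $\varepsilon\le x\le K$, then*
$$
\Pr(\mathcal B,\ X_j\ge v/2)\le B\,G(x)^{v/2},\qquad\Pr(\mathcal B,\ X_j+X_{j'}\ge v)\le B\,G(x)^{v}.
$$

*(b) If $1\le|D|\le q$, then $\Pr(\mathcal B,\ X_j+X_{j'}\ge v)\le B\,(O(|D|/q))^v$.*

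Later syndrome weights are controlled for all discrepancy sets at once.

**Lemma 3.** *Statements (a) and (b) hold with probability $1-e^{-\omega(t\ell)}$, and (c) holds with probability at least $1-e^{-(1-o(1))v\ell}$.*

*(a) Whenever $|D|\le3t$, $|D'|\le(1-\varepsilon)t$ and $W(D)\le W(D')$, we have $|D|\le|D'|+o(q)$. If also $|D'|=o(q)$, then $|D|=O(|D'|+\ell^2)$.*

*(b) Whenever $|D|\le(1-\varepsilon)t$, at most $2\lceil\ell^2e^{4|D|/q}\rceil$ columns have $X_j(D)\ge v/2$.*

*(c) No nonzero codeword has weight at most $3t$.*

For lower bounds, let $\mathcal U$ record which slots of each band hold errors, without recording which error is where. It determines the initial syndrome. For a small constant $\beta>0$, let $\mathcal O$ be the event that one error has first counter at most $(\frac12-\beta)v$ and another has first counter at least $(\frac12+\beta)v$.

**Lemma 4.** *There is a set of* regular *values of $\mathcal U$, of probability $1-e^{-\omega(t)}$, on which $\bar u_J=a+o(1)$ and $\bar u_{J^c}=o(1)$. Fix $x\ge0$ and $\theta\in(1,a)$. Conditionally on a regular value, the following hold.*

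*(a) With probability at least $\exp(-4tx(a-\theta)^2-O(\beta^2)t-o(t))$, the event $\mathcal O$ occurs and at least $xq$ errors have score below $\theta$.*

*(b) With probability at least $\exp(-4tx(\theta^2-1)-o(t))$, at least $xq$ error-free columns have score at least $\theta$. This event is independent of the one in (a).*

*(c) With probability $1-e^{-\omega(t)}$, at least $t$ error-free columns have score at least $1-\varepsilon$.*

## IV. Second Iteration DFR and Optimal Thresholds

Lemmas 2 and 4 give a cost in the exponent to each discrepancy left by a threshold of level $\theta$. A missed error costs $(a-\theta)^2\ell$, and a false flip costs $(\theta^2-1)\ell$. Put
$$
c(\theta)=\min\{\theta^2-1,(a-\theta)^2\}\ \text{ on }[1,a],\qquad c(\theta)=0\ \text{ elsewhere}.
$$
Its unique maximum is at $\theta^*=(a^2+1)/(2a)$. Define
$$
c_1=c(\theta^*)=\Big(\frac{a^2-1}{2a}\Big)^2,\qquad
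c_2=\min_{1\le\theta\le a}\big[\theta^2-1+(a-\theta)^2\big]=\begin{cases}(a-1)^2,&a\le2,\\ a^2/2-1,&a\ge2.\end{cases}
$$
Balancing the two iterations leads to the function
$$
\Lambda(c,b)=\inf_{x>0}\big[4cx-b\ln G(x)\big]=(c+b)\ln(c+b)-c\ln c-b\ln b.\tag{6}
$$
For $c>0$ the infimum is attained at $e^{-4x}=c/(c+b)$.

**Theorem 1.** *In Gallager's ensemble, under (1), the least $\mathtt{DFR}^{(2)}$ over static rules, syndrome rules and state rules is $\exp(-(E_i+o(1))t)$, with $i=0,1,2$ respectively, where*
$$
E_0=\max_{\theta_0}\min_{z}\big[4z^2+\Lambda(c(\theta_0+z),\rho/2)\big],\qquad E_1=\Lambda(c_1,\rho/2),\qquad E_2=\Lambda(c_2,\rho).
$$
*We have $E_0<E_1<E_2$. The exponent $E_1$ is attained by*
$$
\mathtt{th}^{(1)}=\Big\lceil\frac vr\,y+\frac{\delta v}2+\frac{\ell}{4\delta}\Big\rceil,\qquad\mathtt{th}^{(2)}=\lfloor v/2\rfloor+1,\tag{7}
$$
*with $\mathtt{th}^{(1)}$ capped at $v+1$. The exponent $E_2$ is attained by the greedy rule.*

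The converse rests on the following lemma. Its proof, in Appendix D, rearranges $H$ in a way that is invisible to the rule when it chooses its first threshold.

**Lemma 5.** *Fix $x,\beta,K>0$. For a state rule, let $\mathcal A$ be the event that $\mathcal O$ occurs and the first iteration leaves at least $xq$ discrepancies. Then*
$$
\mathtt{DFR}^{(2)}\ge\big(\Pr(\mathcal A)-e^{-Kt}\big)\,G(x)^{v}\,e^{-o(t)}.
$$
*For a syndrome rule, $G(x)^v$ can be replaced by $G(x)^{v/2}$.*

*Proof of Theorem 1.* Let $D_i$ be the discrepancy set after iteration $i$.

**Achievability of $E_0$ and $E_1$.** Use the majority threshold in the second iteration. The first threshold in (7) has level $\theta=\theta^*+o(1)$. The static threshold $\lceil v(1-\delta)/2+\theta_0\Delta\rceil$ has level $\theta=\theta_0+\eta+o(1)$. By Lemma 2, $\Pr(|\eta|>K)\le e^{-4K^2t+o(t)}$. It therefore suffices to show, for each value of $y$ with bounded $\eta$, that
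$$
\Pr(\text{failure},\ W(J)=y)\le\exp\big(-t[4\eta^2+\Lambda(c(\theta),\rho/2)-o(1)]\big).\tag{8}
$$

If $\theta\notin(1,a)$, this is Lemma 2 with $\gamma=\eta$ and empty sets. Otherwise let $M=D_1\cap J$, $F=D_1\setminus J$ and $|D_1|=xq$. The event $\mathcal B$ holds with $(\gamma,\gamma_1,\gamma_0)=(\eta,\theta-a,\theta)$, and failure requires $X_j(D_1)\ge v/2$ for some $j$.

For $x\le K$, apply Lemma 2(a) with $x+\varepsilon$, and sum over $M$, $F$ and $j$ using (4). The probability is at most
$$
\exp\big(-4t[\eta^2+xc(\theta)]+o(t)\big)\,G(x+\varepsilon)^{v/2}.
$$
For $x>K$, apply the bound on $\Pr(\mathcal B)$ to a subset of $D_1$ of size $\lfloor Kq\rfloor$. This gives $\exp(-4t[\eta^2+Kc(\theta)]+o(t))$, and $4Kc\ge\Lambda(c,\rho/2)+\frac\rho2\ln G(K)$ by (6). Letting $\varepsilon\to0$ and $K\to\infty$ proves (8).

**Achievability of $E_2$.** We may assume the conclusions of Lemma 3. Let $m^*\le t$ be the least number of discrepancies that any first threshold leaves. A minimizing threshold flips at most $t+m^*\le2t$ positions, so the greedy rule considers it. By Lemma 3(a),
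$$
|D_1|\le m^*+o(q)\quad\text{whenever } m^*\le(1-\varepsilon)t.\tag{9}
$$

List the errors by increasing counter and the error-free columns by decreasing counter. For $m\le m^*$, let $M$ and $F$ be the first $m$ entries of the two lists. The $i$-th counter of $M$ is at most the $(m+1-i)$-th counter of $F$. Otherwise a threshold equal to the former would leave at most $(i-1)+(m-i)<m^*$ discrepancies. Hence $\bar u_M\le\bar u_F$.

Put $\theta=\min\{\bar u_F,a\}$, which takes polynomially many values. If $\theta\ge1$, then $\mathcal B$ holds with parameters $(0,\theta-a,\theta)$. If $\theta<1$, it holds for $M$ alone with $\gamma_1=1-a$. In both cases Lemma 2 and (4) give
$$
\Pr(m^*\ge m)\le\exp\big(-c_2m\ell+o(t+m\ell)\big)\qquad(m\le(1-\varepsilon)t).\tag{10}
$$
So the event $m^*>Kq$ is negligible for large $K$.

Suppose now that $m=m^*=xq$ with $x\le K$. By Lemma 4(c) we may assume $\theta\ge1-\varepsilon$, and we use the parameters $(0,\theta-a,\theta)$ throughout this range. There $\theta^2-1+(a-\theta)^2\ge c_2-2\varepsilon$.

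The set $D_1$ consists of an initial segment of each list. By (9), all but $o(q)$ of its members lie in $M\cup F$. Given $M$ and $F$, there are thus only $4^mn^{o(q)}=e^{o(t)}$ possibilities for $D_1$.

If (3) holds for $D_1$, the second greedy iteration reaches the null syndrome, and it succeeds by Lemma 3(c). Failure therefore requires a pair that violates (3). Summing Lemma 2(a) over $M,F,\theta,D_1,j,j'$ bounds the probability by
$$
\exp\big(-4tx(c_2-2\varepsilon)+o(t)\big)\,G(x+\varepsilon)^v.
$$
By (6), this gives the exponent $E_2$ as $\varepsilon\to0$.

**Converse for state rules.** Fix $x>0$ and $\theta\in(1,a)$. If the events of Lemma 4(a) and (b) both occur, every threshold leaves at least $xq$ discrepancies. Hence
$$
\Pr(\mathcal A)\ge\exp\big(-4tx[\theta^2-1+(a-\theta)^2]-O(\beta^2)t-o(t)\big).
$$
Apply Lemma 5 with $K$ large, let $\beta\to0$, and optimize $\theta$ and $x$. This gives $\mathtt{DFR}^{(2)}\ge e^{-(E_2+o(1))t}$.

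**Converse for syndrome and static rules.** Now the level $\theta$ is determined by $\mathcal U$. Fix a fine finite grid in $(1,a)$. If $\theta\ge\theta^*$, apply Lemma 4(a) at a grid point just below $\min\{\theta,a\}$. Otherwise apply Lemma 4(b) at a grid point just above $\max\{\theta,1\}$, together with Lemma 4(a) for $x=0$. For every regular $\mathcal U$ we obtain
$$
\Pr(\mathcal A\mid\mathcal U)\ge\exp\big(-4tx[c(\theta)+\varepsilon]-O(\beta^2)t-o(t)\big).\tag{11}
$$
Since $c(\theta)\le c_1$, Lemma 5 and (6) give the converse for $E_1$.

For a static rule, $\theta=\theta_0+\eta$ with $\theta_0$ deterministic. Let $z$ minimize $4z^2+\Lambda(c(\theta_0+z),\rho/2)$. It is bounded, because $4z^2\le E_1$. Lemma 1 with empty sets and the Gärtner–Ellis theorem give $\Pr(|\eta-z|<\varepsilon)\ge e^{-4z^2t-o(t)}$. Integrate (11) over the regular part of this event and apply Lemma 5. As $c$ is uniformly continuous, the converse for $E_0$ follows.

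**Strictness.** We have $c_1<c_2$, and $\Lambda$ increases in both arguments, so $E_1<E_2$. The inner minimum defining $E_0$ is continuous in $\theta_0$ and vanishes outside $[1,a]$, so its maximum is attained. For $\theta_0\ne\theta^*$, the choice $z=0$ gives a value below $E_1$. For $\theta_0=\theta^*$, a small $z$ lowers $\Lambda$ linearly at a quadratic cost. Hence $E_0<E_1$. ∎

**Size of the gains.** Moving $\theta_0+z$ to the nearer end of $[1,a]$ shows that $E_0\le(a-1)^2$. On the other hand, $E_1\sim(a-1)^2\ln\frac1{(a-1)^2}$ as $a\downarrow1$. The gain from reading the syndrome weight is thus an unbounded factor in the exponent.

For $a\ge2$ we have $c_2/(2c_1)=1-(a^2-1)^{-2}$. Since $\Lambda$ is homogeneous and concave,
$$
2\big(1-(a^2-1)^{-2}\big)E_1\le E_2\le2E_1 .
$$
In this range, reading the whole state nearly squares the DFR.

## V. A Third Iteration and Thresholds Below the Majority

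**Theorem 2.** *In Gallager's ensemble, under (1), the following hold.*

*(a) The greedy rule has $\mathtt{DFR}^{(3)}\le\exp(-(\min\{c_2,\rho\}-o(1))\,t\ln t)$.*

*(b) Every decoder with input $(H,s)$ fails with probability at least $\exp(-(\rho+o(1))\,t\ln t)$. So if $c_2\ge\rho$, three greedy iterations attain the maximum likelihood exponent.*

*(c) A bit flipping decoder whose thresholds are all at least $v/2$ fails with probability at least $\exp(-((a+2)^2+o(1))t)$. This holds however the thresholds are chosen and however many iterations are run.*

*Proof.* (a) Assume the conclusions of Lemma 3, whose failure probability is within the claimed bound. Write $m^*=\alpha t$. The case $\alpha\ge1-2\varepsilon$ is covered by (10).

Otherwise $|D_1|\le\alpha t+o(q)$ by (9). By Lemma 3(b) and (2), the majority threshold would leave at most $v^{\alpha+o(1)}=o(q)$ discrepancies in the second iteration. It flips at most $2t$ positions, so the greedy rule considers it. Lemma 3(a) then gives $|D_2|\le v^{\alpha+o(1)}$.

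As before, failure requires a pair $j,j'$ that violates (3) for $D_2$. There are $e^{o(t)}$ choices of $(D_2,j,j')$. Repeat the proof of (10) with Lemma 2(b) in place of the bound on $\Pr(\mathcal B)$. The probability is at most
$$
\exp\big(-\ell[\alpha c_2t+(1-\alpha)v]+o(t\ell)\big).
$$
Sum over $m^*$ and let $\varepsilon\to0$.

(b) This is the standard bound from repeated columns. Columns $1$ and $2$ coincide with probability $(\frac{w-1}{n-1})^v=e^{-(1+o(1))v\ell}$. Independently, exactly one of them is in error with probability at least $t/n$. Exchanging them preserves the syndrome, so any decoder then fails with probability at least $1/2$.

(c) By Lemmas 1 and 4 and the Gärtner–Ellis theorem, $\mathcal U$ is regular and $\eta>a/2+1+2\varepsilon$ with probability $\exp(-(a+2+4\varepsilon)^2t+o(t))$. In that case a counter of at least $v/2$ requires a score above $a+1+\varepsilon$.

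Given $\mathcal U$, each counter is a sum of $v$ independent bits. By Hoeffding's inequality, a score exceeds its mean by $z$ with probability at most $e^{-\ell z^2}$. The expected number of counters reaching $v/2$ is therefore at most $te^{-\ell(1+\varepsilon-o(1))^2}+ne^{-4\ell}=o(1)$. If there is none, no bit is ever flipped. ∎

The experiments in [5] show failures at low syndrome weight for every threshold tested, and the authors attribute them to a loss of information. In regime (1), the low-weight syndromes of part (c) do retain enough information. They have probability $e^{-O(t)}$, so by part (a) three greedy iterations decode almost all of them.

## VI. Numerical Values and Scope

Table I evaluates the exponents for $\rho=1/2$, close to the ratio $71/134$ of BIKE at security level 1. For this ratio, the condition $c_2\ge\rho$ reads $a\ge1+1/\sqrt2$.

*Table I. Optimal two-iteration exponents for $\rho=1/2$.*

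| $a$ | static, $E_0$ | syndrome, $E_1$ | state, $E_2$ |
|---|---|---|---|
| 1.25 | 0.05 | 0.14 | 0.20 |
| 1.5 | 0.16 | 0.29 | 0.48 |
| 2 | 0.43 | 0.50 | 0.95 |
| 3 | 0.75 | 0.76 | 1.51 |

Both $E_1$ and $E_2$ increase continuously from $0$ to $\infty$ with $a$. Every target of the form $2^{-\kappa t}$ is thus met within regime (1). By (2), the value of $a$ affects the redundancy only in a lower-order term.

The table lists limits of formulas, and we do not certify any finite parameter set. The results do not cover quasi-cyclic codes, which have additional failure modes due to near-codewords [17]. The converse in Theorem 1 does not cover rules that inspect $H$ further, for instance by running trial second iterations.

## Appendix A. Exponential Moments in One Band

*Proof of Lemma 1.* Let $N_i(S)$ be the number of members of $S$ in row $i$, and let $\sigma_i=(-1)^{N_i(J)}$. Summing over all $r$ rows,
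$$
\sum_i(\sigma_i-\delta)=2q\Delta\eta,\qquad\sum_i\sigma_i\big(|S|/q-N_i(S)\big)=2\Delta\sum_{j\in S}u_j.
$$
Put $h=\ell/\Delta$, $x_1=m_1/q$ and $x_0=m_0/q$. Then $h^2=2\ell/v=\Theta(1/q)$ and $2\delta=a_th$. The statistic of a band is $f=\sum_if_i-h\gamma\delta q$, where
$$
f_i=h\sigma_i\big[\gamma+\gamma_1(x_1-N_i(M))+\gamma_0(x_0-N_i(F))\big].
$$

**The independent model.** Use the types $M$, $J\setminus M$, $F$ and the remainder. The rows are then i.i.d. With $\delta'=(1-2t/n)^{w-1}=\delta(1+O(\lambda/w))$, we have $\mathbb E\sigma_i=\delta$, $\mathbb E\sigma_iN_i(M)=-x_1\delta'$ and $\mathbb E\sigma_iN_i(F)=x_0\delta'$. Hence
$$
\mathbb Ef_i=h\delta(\gamma+2\gamma_1x_1)+O(h^2\lambda^2/w),\qquad
\mathbb Ef_i^2=h^2(\gamma^2+\gamma_1^2x_1+\gamma_0^2x_0)+O(h^2\lambda^2/w).
$$
Also $\mathbb E|f_i|^3e^{|f_i|}=O(h^3\lambda^3)=o(1/q)$. Taylor expansion now gives the claimed formula in the independent model.

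**Conditioning on the counts.** Let $\widetilde\Pr$ be the law in which every row is reweighted by $g=e^{f_i}/\mathbb Ee^{f_i}$. Conditioning multiplies $\mathbb Ee^f$ by $\widetilde\Pr(\text{right counts})/\Pr(\text{right counts})$. We show that this ratio tends to $1$.

Let $\mathbf N$ be the vector of counts, in one row, of the nonempty types among $M$, $J\setminus M$ and $F$. Its mean $\mathbf x$ has entries in $[\varepsilon,\lambda]$. Let $\varphi$ and $\tilde\varphi$ be the characteristic functions of $\mathbf N-\mathbf x$ under the two laws. For $\zeta$ with entries in $[-\pi,\pi]$, put $Q=\sum_k\mathbf x_k\zeta_k^2$. The multinomial formula gives $|\varphi(\zeta)|\le e^{-\Omega(Q)}$.

If $P$ is a monomial of degree $d\le2$, then $\mathbb E\sigma_iP(\mathbf N)=O(\delta\lambda^d)$. Expanding $g$ to first order therefore gives $\mathbb E[g\,(\mathbf N-\mathbf x)]=O(h^2\lambda^3)$. Since $\tilde\varphi-\varphi=\mathbb E[(g-1)(e^{\mathrm i\zeta\cdot(\mathbf N-\mathbf x)}-1)]$, it follows that
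$$
|\tilde\varphi-\varphi|=O\big(\lambda^3(h^2\sqrt Q+hQ)\big).
$$
As $Q=O(\lambda)$, this yields $|\tilde\varphi|\le1-\Omega(\min\{Q,1\})+O(\lambda^6h^4)$, and the last term is $o(1/q)$.

Substitute $\zeta_k=z_k/\sqrt{q\mathbf x_k}$, so that $qQ=|z|^2$. Both $\varphi^q$ and $\tilde\varphi^q$ converge pointwise to $e^{-|z|^2/2}$. Both are $O(e^{-\Omega(|z|^2)})$ where $Q\le1$, and $e^{-\Omega(q)}$ elsewhere. By Fourier inversion and dominated convergence, both probabilities equal $(1+o(1))\prod_k(2\pi q\mathbf x_k)^{-1/2}$. ∎

*Proof of Lemma 2.* Dropping a set of size below $\varepsilon'q$ changes $B$ by a factor $e^{O(\varepsilon')t}$, and $\varepsilon'$ is arbitrary. So we may assume that Lemma 1 applies. On $\mathcal B$, the sum of $f$ over the bands is at least $2\ell[q\gamma^2+m_1(a\gamma_1+\gamma_1^2)+m_0\gamma_0^2]$. Markov's inequality gives $\Pr(\mathcal B)\le B$.

Let $\mathbb E_f$ be expectation over one band reweighted by $e^f/\mathbb Ee^f$. Let $Z$ be $Z_j(D)$ or $Z_j(D)+Z_{j'}(D)$, and let $X$ be its sum over the bands. For $1\le\kappa\le q$, the same argument gives
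$$
\Pr(\mathcal B,\ X\ge z)\le B\,\kappa^{-z}\,(\mathbb E_f\kappa^Z)^v.\tag{12}
$$

**Relocating two columns.** Take a uniform band $\mathsf b$ and two independent uniform slots $A,A'$. Swap $j$ with the occupant of $A$, and then $j'$ with the occupant of $A'$. The resulting band $\mathsf b'$ is again uniform.

Outside an event of probability $\exp(-v^{\Omega(1)})$, two facts hold. First, no row of $\mathsf b$ or $\mathsf b'$ contains more than $v^{1/4}$ members of $J\cup F$. As at most four rows change, this gives $f(\mathsf b')=f(\mathsf b)+o(1)$. Second, by Hoeffding's inequality in the independent model, a fraction $p(|D|/q)+o(1)$ of the rows of $\mathsf b$ meet $D$ an odd number of times.

By Lemma 1, $\mathbb Ee^{2f}$ and $1/\mathbb Ee^f$ are at most polynomial in $v$. The Cauchy–Schwarz inequality then shows that the exceptional event contributes $o(1)$ to $\mathbb E_f\kappa^Z$. Hence
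$$
\mathbb E_f\kappa^Z\le(1+o(1))\max_{\mathsf b}\mathbb E\big[\kappa^{Z(\mathsf b')}\mid\mathsf b\big]+o(1),
$$
where the maximum is over bands satisfying the second fact.

Let $T$ be the set of slots of $\mathsf b$ that lie in a row meeting $D$ oddly, lie in the row of $j$ or $j'$, or hold a member of $D$. Put $\nu=|T|/n$. If $A$ and $A'$ lie in different rows, then $A\notin T$ implies $Z_j=0$ in $\mathsf b'$, and $A'\notin T$ implies $Z_{j'}=0$. If they are distinct slots of one row, both outside $T$, then $Z_j=0$ because $j'\notin D$.

**Part (a).** Here $\nu\le p+o(1)$ with $p=p(x)$, and the two slots share a row with probability $1/q$. For $\kappa=(1-p)/p$ we get $\mathbb E_f\kappa^{Z_j}\le2(1-p)+o(1)$ and $\mathbb E_f\kappa^{Z_j+Z_{j'}}\le4(1-p)^2+o(1)$. Since $4(1-p)^2/\kappa=G(x)$, the claims follow from (12).

**Part (b).** Take $\kappa=q/|D|$, so that $\nu=O(1/\kappa)$. Given $\mathsf b$, we have $\Pr(Z\ge1)\le2\nu+1/q$ and $\Pr(Z=2)\le\nu^2+2\nu/q+1/n$. Since $\kappa\le q$ and $q^2\le n$, this gives $\mathbb E_f\kappa^Z=O(1)$. Apply (12) with $z=v$. ∎

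## Appendix B. Syndrome Weights of All Small Sets

*Proof of Lemma 3.* (a) We first show that, with probability $1-e^{-\omega(t\ell)}$, every $D$ of size $m\le3t$ satisfies
$$
\big|W(D)-r\,p(m/q)\big|\le\ell v\sqrt m.\tag{13}
$$
Both terms lie in $[0,mv]$, so this is trivial for $m\le\ell^2$. For larger $m$, pass to the independent model. There $W(D)$ is binomial, with mean at most $mv$ and within $O(vm^2/n)=o(v\sqrt m)$ of $r\,p(m/q)$. By Bernstein's inequality, (13) fails with probability $e^{-\Omega(\ell^2v)}$. The union over $D$ and the change of model cost only $e^{O(t\ell)}$.

If $W(D)\le W(D')$, then (13) gives
$$
e^{-2|D|/q}\ge e^{-2|D'|/q}-2\ell\big(\sqrt{|D|}+\sqrt{|D'|}\big)/q.
$$
The first term on the right is at least $v^{-(1-\varepsilon)/2-o(1)}$, and the second is $O(\ell^2/\sqrt v)$. So $|D|\le|D'|+o(q)$. If $|D'|=o(q)$, both exponentials can be linearized. This gives $|D|=O(|D'|+\ell\sqrt{|D|}+\ell\sqrt{|D'|})$, and hence $|D|=O(|D'|+\ell^2)$.

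(b) Let $k=\lceil\ell^2e^{4|D|/q}\rceil$, which is at most $q$. If the claim fails, some $k$-set $S$ inside $D$ or inside $D^c$ has $\sum_{j\in S}(v-2X_j)\le0$. This is a sum over the rows of terms $\pm N_i(S)(-1)^{N_i(D)}$. In the independent model its mean is $kvd$, where $d=(1-2|D|/n)^{w-1}\sim e^{-2|D|/q}$. By (5), the probability is $e^{-\Omega(kvd^2)}=e^{-\Omega(\ell^2v)}$. The union over $D,S$ and the change of model again cost $e^{O(t\ell)}$.

(c) By (a) with $D'=\emptyset$, a codeword of weight at most $3t$ has weight $m=O(\ell^2)$. In every band, a given member of its support must share its row with another member. This has probability at most $(m/q)^v=e^{-(1-o(1))v\ell}$, and there are $n^{O(\ell^2)}$ supports. ∎

## Appendix C. Lower Bounds for the First Iteration

*Proof of Lemma 4.* Call $\mathcal U$ regular if two conditions hold, with tolerances that tend to zero slowly enough:

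- $\bar u_J=a+o(1)$;
- in all but $o(v)$ bands, the unsatisfied rows hold a fraction $\frac12+o(1)$ of the error slots and of the error-free slots.

The first condition implies $\bar u_{J^c}=o(1)$, because the scores sum to zero. It fails with probability $e^{-\omega(t)}$, by Lemma 2 applied to two halves of $J$.

For the second, apply Lemma 1 and Markov's inequality in a single band, with empty sets and with each half of $J$. This gives $\sum\sigma_i=o(q)$ and $\sum\sigma_iN_i(J)=o(t)$ with probability $1-o(1)$. The bands are independent, so $\varepsilon v$ exceptions have probability $e^{-\omega(t)}$.

Given $\mathcal U$, the errors and the error-free columns are independently and uniformly assigned to their respective slots. This proves the independence claim.

**Exposing columns.** Reveal errors one at a time. Suppose that $O(q)$ have been revealed, all but at most two with bounded scores. The counter of the next error is a sum of $v$ independent bits. Since $q=o(t)$, all but $o(v)$ of these bits have mean $\frac12+o(1)$. The expected score of this error is the average score of the unrevealed errors, which is $a+o(1)$.

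Its score $u$ thus satisfies $\ln\mathbb Ee^{2\gamma\ell(u-a)}=\ell(\gamma^2+o(1))$. By the Gärtner–Ellis theorem,
$$
\Pr(u\in I)=\exp\big(-\ell\,[\inf_{z\in I}(z-a)^2+o(1)]\big)\tag{14}
$$
for every open interval $I$. The same holds for error-free columns, with $0$ in place of $a$.

(a) The first two errors realize $\mathcal O$ with probability at least $e^{-O(\beta^2)v-o(v)}$, by the binomial tail estimate. Apply (14) with $I=(\theta-1,\theta)$ to each of the next $\lceil xq\rceil$ errors, and use $q\ell\sim4t$.

**Negative association.** We use the following facts from [18]. The entries of a uniformly permuted vector are negatively associated. This property is preserved by independent unions and by increasing functions of disjoint sets of variables. Negatively associated indicators satisfy the Chernoff bounds, and the probability that several all equal $1$ is at most the product of their means. These facts apply, given $\mathcal U$, to the indicators that error-free scores reach a given level.

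(b) Let $m=\lceil xq\rceil$, and let $R$ count the error-free scores that are at least $\theta$. By (14) and negative association,
$$
\Pr(R>t)\le\binom nte^{-t\ell(\theta^2-o(1))}=e^{-\Omega(t\ell)}.
$$
By (14), a fixed $m$-set has all its scores in $(\theta,\theta+1)$ with probability at least $e^{-m\ell(\theta^2+o(1))}$. Counting $m$-sets of high scores on the event $R\le t$ gives
$$
\binom tm\Pr(R\ge m)\ge\binom{n-t}m\big(e^{-m\ell(\theta^2+o(1))}-e^{-\Omega(t\ell)}\big).
$$
The claim follows from $\binom{n-t}m\ge e^{m\ell}$ and (4).

(c) The expected number of such columns is $t\exp(\ell[1-(1-\varepsilon)^2-o(1)])=\omega(t)$. Apply the Chernoff bound. ∎

## Appendix D. Lower Bounds for the Second Iteration

*Proof of Lemma 5.* For a given first threshold, let $\Phi$ be the flipped set and $D=J\triangle\Phi$ the discrepancy set. Put
$$
\|S\|=\min\{|S|,n-|S|\},\qquad d=(1-2|D|/n)^{w-1},\qquad d'=(1-2|\Phi|/n)^{w-1}.
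$$
In each band, column $j$ has two signs, $\xi=(-1)^{Z_j(J)}$ and $\xi'=(-1)^{Z_j(D)}$. Their product is $(-1)^{Z_j(\Phi)}$.

Let $k=\lceil v^{1/4}\rceil$. Call a $k$-set *eligible* if it lies in one of the four cells cut out by $J$ and $D$. When $\|D\|>v^{1.1}$, we also require it to be error-free. Call a column *central* if its first counter is within $K'\Delta$ of $v/2$.

**Typical matrices.** For suitable constants $K'$ and $\varepsilon$, the following properties hold together with probability at least $1-e^{-Kt}$.

- (P1) All but $xq/2$ columns are central.
- (P2) Every threshold gives $|D^c|\ge t/2$.
- (P3) For every set $S$ with $|S|\le\varepsilon q$ and every $j$, at most $\beta v/4$ rows of $j$ meet $S\setminus\{j\}$.
- (P4) For every threshold and every eligible $C$, in all but $o(v)$ bands, each sign pair $(\xi,\xi')$ occurs on $k(1+\xi'd+\xi\xi'd'+o(1))/4$ members of $C$.

If (P1) fails, then $|\eta|$ is large, or $xq/8$ columns of the same error status have large scores of the same sign. Lemma 2 and (4) make this unlikely enough once $K'$ is large.

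The same bounds show that, with probability $1-e^{-\Omega(t\ell)}$, fewer than $t/2$ errors score below $(1+a)/2$ and fewer than $t/2$ error-free columns score above it. Then every threshold either flips at least $t/2$ errors or leaves at least $n-2t$ error-free columns unflipped. This gives (P2).

Property (P3) fails with probability at most $e^{O(t)}2^v\varepsilon^{\beta v/4}$, which is small enough once $\varepsilon$ is small.

For (P4), first fix any set $D$ with $\|D\|\le v^{1.1}$ and any eligible $C$. In the independent model, the signs at a slot of type $C$ are determined by the other $w-1$ slots of its row. Thus $\mathbb E\xi=o(1)$, $\mathbb E\xi'=d$ and $\mathbb E\xi\xi'=d'$, and the expected counts are as stated. By (5), a deviation of $k/\ell$ in one band has true probability at most $n^{O(1)}e^{-\Omega(k/\ell^2)}$. Such a deviation in $v/\ell$ bands has probability $e^{-\Omega(kv/\ell^3)}$. This absorbs the union bound over the $\exp(O(v^{1.1}\ell))$ pairs $(D,C)$.

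The case $D=\emptyset$ shows that every error-free $k$-set is balanced in $\xi$, up to a fraction $o(1)$, in all but $o(v)$ bands. Averaging over $k$-subsets gives the same for every larger error-free set.

Now consider thresholds with $\|D\|>v^{1.1}$, for which $d,d'=o(1)$. Condition on the slots of the individual errors and on all signs $\xi$, and assume the balance just proved. This fixes the counters and every $D$. The bands stay independent. In each band, the error-free columns of a given sign are uniformly assigned to the error-free slots in rows of that sign.

In all but $o(v)$ bands, the sets $C$, $D\setminus(J\cup C)$ and $D^c\setminus(J\cup C)$ are all balanced. In such a band, use the independent model with these three types on the $(\frac12+o(1))n$ error-free slots of each sign. A slot then belongs to $D$ with a probability $\nu$ satisfying $\min\{\nu,1-\nu\}=\Omega(v^{1.1}/n)$. All but $O(1)$ rows have at least $w/2$ error-free slots. At a slot of type $C$ in such a row,
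$$
|\mathbb E\xi'|\le|1-2\nu|^{w/2-1}=o(1).
$$
So (5) applies as before. A union bound over the $v+2$ thresholds and at most $n^k$ sets $C$ completes (P4).

Fix a matrix in $\mathcal A$ that satisfies (P1)–(P4), and let $\Phi$ and $D$ correspond to the threshold chosen by the rule. Both $D$ and $D^c$ have at least $xq$ members, so each has at least $xq/2$ central members.

**Case 1: $\|\Phi\|\le\varepsilon q$.** Apply (P3) to $\Phi$ or to its complement. Either every $X_j(D)$ is within $\beta v/4$ of $X_j(J)$, or every $X_j(D)$ is within $\beta v/4$ of $v-X_j(J)$. The second alternative occurs when $\Phi^c$ is small and $w$ is even.

In both alternatives, one of the two errors supplied by $\mathcal O$ has $X_j(D)\ge(\frac12+\frac{3\beta}4)v$. A central column $j'$ on the other side of the partition $\{D,D^c\}$ has $X_{j'}(D)\ge(\frac12-\frac\beta4-o(1))v$. This pair violates (3), so decoding fails.

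**Case 2: $\|\Phi\|>\varepsilon q$.** Central counters take $O(\Delta)$ values, and $q/\Delta=\omega(k)$. So there are eligible sets $C\subseteq D$ and $C'\subseteq D^c$, each consisting of central columns with one common counter. Choose them, together with $j\in C$ and $j'\in C'$, by a fixed procedure from the counters and the threshold.

In each band, permute the slots of those members of $C$ that share a sign $\xi$, and do the same for $C'$. These operations preserve the initial syndrome and every sign $\xi$, and hence every first counter. They preserve every candidate syndrome, because any threshold flips all or none of $C$, and likewise for $C'$.

They therefore preserve the chosen threshold, the set $D$, the next syndrome, the event $\mathcal A$ and the choice of $C,C',j,j'$. They also preserve the counts in (P4) for $C$ and $C'$. The matrices for which the choice is defined thus split into orbits, and $H$ is uniform on each orbit.

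On the orbit of our matrix, the variables $Z_j(D)$ and $Z_{j'}(D)$ of all the bands are mutually independent. By (P4), in all but $o(v)$ bands,
$$
\Pr(Z_j(D)=1)=\tfrac12(1-d-\xi d')+o(1),
$$
where $\xi$ is the sign of $j$ in that band. Moreover $|d|\le e^{-2x}+o(1)$ and $|d'|\le e^{-2\varepsilon}+o(1)$. Since $t=\|J\|\le\|D\|+\|\Phi\|$, at least one of $d,d'$ is $o(1)$.

If $d'=o(1)$, these probabilities are at least $p(x)-o(1)$. The binomial tail estimate gives
$$
\Pr(X_j>v/2)\ge G(x)^{v/2}e^{-o(v)}.\tag{15}
$$
If $d=o(1)$, they are bounded away from $0$ and $1$. They average to $\frac12+o(1)$, because the central column $j$ has each sign $\xi$ in $(\frac12+o(1))v$ bands. Then $\Pr(X_j>v/2)=e^{-o(v)}$, and (15) holds again. The same bound holds, independently, for $j'$.

If both $X_j$ and $X_{j'}$ exceed $v/2$, then (3) fails and no second threshold succeeds. This has probability at least $G(x)^ve^{-o(v)}$ on the orbit.

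For a syndrome rule, the second threshold is constant on the orbit. If it is at least $v/2$, then $X_j>v/2$ leaves $j$ uncorrected. Otherwise $X_{j'}>v/2$ causes a false flip. So one event of the form (15) suffices.

Summing over the matrices of Case 1 and the orbits of Case 2 proves both bounds. ∎
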